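# Proper PAC-learning of pure free-fermionic states from two-point functions is NP-hard below accuracy $\Theta(n^{-1/3})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a free-fermionic state to Majorana correlation functions of order at most four is NP-hard. Data of order two can be fitted by a semidefinite program, but the resulting state is in general mixed. We determine what happens when it must be pure. On $n$ modes, fitting a pure free-fermionic state to two-point functions is NP-hard at additive accuracy $c\,n^{-1/3}$, for an absolute constant $c>0$, and takes polynomial time at accuracy $36\,n^{-1/3}$. The threshold has a geometric origin: every correlation matrix is entrywise $O(n^{-1/3})$-close to that of a pure free-fermionic state on the same modes, and this rate is optimal. The same threshold holds for mixed hypotheses once the data include a single further number, the total parity. Purity also affects stabilizer states. Consistency of $s$ Pauli expectation values with a pure $n$-qubit stabilizer state can be decided in time $\mathrm{poly}(n)\,s^{O(\log s)}$, and under the exponential time hypothesis the order of this exponent is optimal.

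## 1 Introduction

An experiment on a fermionic system usually reports a limited list of correlation functions. One may then ask whether a free-fermionic, or Gaussian, state accounts for them. Bittel, Mele, Eisert and Leone [BMEL25] proved that this question is NP-hard at constant accuracy for correlation functions of order at most four.

They marked the limits of their result with two tractable cases. Two-point data can be fitted by a semidefinite program (SDP), and Pauli data from a stabilizer state can be fitted by Gaussian elimination [Roc18]. Both algorithms generally return a mixed state, even when the data come from a pure one.

Often the hypothesis has to be pure. This is so for the output of a unitary matchgate circuit and for a Hartree–Fock state. Density matrix embedding theory, for instance, fits a Slater determinant to prescribed blocks of a one-body density matrix [FKC+22]. The hardness result of [BMEL25] extends to pure states by doubling the number of modes. The SDP does not extend in this way, because a learner cannot add modes to the system it is asked to describe.

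In this work, we show that for pure states the order four in [BMEL25] can be lowered to two, and we find the accuracy at which this stops being possible. Up to constant factors it is $n^{-1/3}$. At finer accuracy the problem is NP-hard. At coarser accuracy, every physical set of two-point data has a pure Gaussian fit that can be found efficiently.

The exponent comes from a competition between two ways of removing mixedness. Suppose that $r$ of the $n$ modes are mixed. Entangling them with each other changes the two-point functions by about $r^{-1/2}$. Entangling them with delocalized combinations of the pure modes changes the two-point functions by about $r/n$. The worst case is $r\approx n^{2/3}$, where both costs equal $n^{-1/3}$. We prove that these two mechanisms can be combined for every state, and that an NP-hard instance on about $n^{2/3}$ modes survives all smaller perturbations.

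#### Implication for PAC-learning of quantum states

In Aaronson's model [Aar07], one learns a state by finding a hypothesis that matches a training set of expectation values. The learner is proper if the hypothesis belongs to the target class. As in [BMEL25], we use "proper PAC-learning" for this fitting task.

Our lower bound also covers the distributional task, by the argument of Pitt and Valiant [PV88]. Draw the examples uniformly from a training set of size $s$, and ask for a hypothesis that errs by more than $\varepsilon$ with probability less than $\beta=1/s$. Such a hypothesis fits the whole set. Hence, unless $\mathsf{RP}=\mathsf{NP}$, pure Gaussian states have no proper learner running in time $\mathrm{poly}(n,1/\varepsilon,1/\beta)$, even under two-point measurements.

#### Different notions of learning

All data in this paper are classical and are not chosen by the learner. In tomography the learner holds copies of the state and can estimate the entire correlation matrix, which makes Gaussian states efficiently learnable [BMEL24]. Agnostic tomography asks for the hypothesis of highest fidelity with an arbitrary state. Paul, Zhao and Dai [PZD26] prove hardness of that task for Slater determinants, by a reduction from separability testing.

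#### Further related works

The closest hardness result that we know is due to Lai, Lim and Tang [LLT25]. They show that feasibility of linear equations and inequalities over isometries or projections is NP-hard. Low-rank matrix completion is also NP-hard, even with additive errors [HMRW14, CH25]. In view of these works, hardness of our problem at zero error is not unexpected. Our contribution is to locate the transition.

In infinite dimensions, Halmos [Hal50] showed that unitaries are weakly dense among contractions. Theorem 2 below is a finite-dimensional counterpart for correlation matrices, with the optimal rate. The Schur–Horn theorem [Hor54] implies that a Slater determinant can match the diagonal of any $N$-fermion one-body density matrix exactly. Theorem 2 matches all entries approximately.

Our proofs use several known ideas. Lemma 4 combines the rank reduction of Barvinok and Pataki [Bar95, Pat98] with the freezing of tight constraints from discrepancy theory [BF81, LM15]. Lemma 5 builds on the usual mode-by-mode purification [WJEH21]. The stabilizer result uses the partition of the Pauli group behind mutually unbiased bases [BBRV02], and a grouping of variables in the style of [CFG+17].

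#### Organization of our work

Section 1.1 defines the problems, Section 1.2 states the results, and Section 1.3 lists open questions. Section 2 collects the tools, and Section 3 contains the proofs.

### 1.1 Setup

**Fermionic Gaussian states.** Let $\gamma_1,\dots,\gamma_{2n}$ be the Majorana operators of $n$ modes. The correlation matrix of a state $\rho$ has entries $\Gamma_{ab}=-\frac i2\operatorname{Tr}([\gamma_a,\gamma_b]\rho)$. Correlation matrices are exactly the real antisymmetric $2n\times 2n$ matrices of operator norm at most one, and each belongs to a unique Gaussian state. That state is pure if and only if $\Gamma$ is orthogonal, in which case we call $\Gamma$ *pure*. We write $\|\cdot\|_{\max}$ for the largest modulus of an entry.

**Two-point data.** A training set consists of $n$ (in unary), a set $E$ of pairs $a<b$ in $[2n]$, and rational numbers $t_{ab}$ for $(a,b)\in E$. A state *$\varepsilon$-fits* it if $|\Gamma_{ab}-t_{ab}|\le\varepsilon$ on $E$.

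**Problem 1** (Pure Gaussian Consistency).

- **Instance:** A training set and an accuracy $\varepsilon$.
- **Promise:** Some quantum state fits the data exactly.
- **YES:** Some pure Gaussian state fits the data exactly.
- **NO:** No pure Gaussian state $\varepsilon$-fits the data.

**Problem 2** (Proper PAC-learning of pure Gaussian states).

- **Instance:** A training set that a pure Gaussian state fits exactly, and an accuracy $\varepsilon$.
- **Output:** The correlation matrix of a pure Gaussian state that $\varepsilon$-fits it.

Problem 1 reduces to Problem 2: run the learner for its allotted time and check its output.

### 1.2 Overview of the main results

The threshold depends on the number of data points. For $\alpha\in[1,2]$, put
$$\tau_\alpha(n)=\min\{n^{-1/3},\,n^{\alpha/2-1}\}.$$

**Theorem 1** (Accuracy threshold). *There is an absolute constant $c>0$ such that the following holds for every rational $\alpha\in[1,2]$, on training sets with $|E|\le 2n^\alpha$.*

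1. *Problems 1 and 2 are NP-hard for $\varepsilon\le c\,\tau_\alpha(n)$. In the reduction, every instance is fitted exactly by a mixed Gaussian state, and every YES instance by a Slater determinant.*
2. *For $\varepsilon\ge36\,\tau_\alpha(n)$, every training set that comes from a quantum state is $\varepsilon$-fitted by a pure Gaussian state. Such a state can be found in deterministic polynomial time.*

The case $\alpha=2$ places no restriction on the data and gives the threshold $n^{-1/3}$. For $\alpha=1$, the linear size that appears in Aaronson's theorem, the threshold is $n^{-1/2}$.

*Proof sketch.* We encode a 3-SAT formula in a partial matrix that can be completed to have orthonormal rows exactly when the formula is satisfiable. We place it on $k$ modes and prescribe that all other modes are empty. By the PCP theorem, repairing an unsatisfiable instance requires a change of squared Frobenius norm $\Omega(k)$. The tolerance supplies only $O(k^2\varepsilon^2+n\varepsilon)$. Taking $k\approx n\tau_\alpha(n)$ gives the first part. The second part follows from the SDP and the next theorem. ∎

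**Theorem 2** (Purification without ancillas). *Let $\Gamma$ be a correlation matrix on $n$ modes.*

- *(a) There is a pure $\Gamma'$ with $\|\Gamma'-\Gamma\|_{\max}\le25\,n^{-1/3}$.*
- *(b) Suppose that $\Gamma$ belongs to a state with exactly $N$ particles, and that $\nu=\min\{N,n-N\}\geq1$. Then some $N$-particle Slater determinant has $\|\Gamma'-\Gamma\|_{\max}\le25\,\nu^{-1/3}$.*
- *(c) Let $s\ge n$ and $|E|\le s$. There is a pure $\Gamma'$ with $|\Gamma'_{ab}-\Gamma_{ab}|\le25\sqrt s/n$ on $E$.*

*For rational $\Gamma$, these matrices can be computed in deterministic polynomial time. Conversely, for every $n$ some $\Gamma$ has $\|\Gamma'-\Gamma\|_{\max}>\frac14n^{-1/3}$ for all pure $\Gamma'$.*

Part (b) applies to arbitrary interacting $N$-electron states. For $n\ge 2N$ its bound does not depend on the number of orbitals.

We next return to the problem of [BMEL25], in which mixed Gaussian hypotheses are allowed. Their reduction uses a growing number of higher-order correlation functions. One is enough, if it is the total parity.

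**Corollary 1** (One higher-order correlation function). *Consider data from a quantum state that consist of two-point functions and the expectation value of the total parity. It is NP-hard to distinguish data fitted exactly by a Gaussian state from data that no Gaussian state, pure or mixed, fits to accuracy $c\,n^{-1/3}$. A Gaussian fit to accuracy $36\,n^{-1/3}$ always exists and can be found in polynomial time.*

Finally, we consider the second tractable case. Rocchetto's algorithm [Roc18] outputs the normalized projector onto a stabilizer code, so it is proper for the class of mixed stabilizer states. For pure stabilizer states, the complexity is quasi-polynomial.

**Theorem 3** (Pure stabilizer states). *Given $s\geq2$ Pauli operators on $n$ qubits with values in $\{0,\pm1\}$, one can decide in time $\mathrm{poly}(n)\,s^{O(\log s)}$ whether a pure stabilizer state has these expectation values, and find one if so. Under the exponential time hypothesis (ETH), the decision problem cannot be solved in time $n^{o(\log n)}$. This holds even if $s\le2n$ and the data come from a mixed stabilizer state.*

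Pauli expectation values of stabilizer states lie in $\{0,\pm1\}$, so the theorem is unchanged at any accuracy $\varepsilon<1$.

### 1.3 Discussion and open questions

Neither of the tractable cases in [BMEL25] carries over fully to pure hypotheses. Two-point Gaussian consistency becomes NP-hard, but only at fine accuracy. At any fixed accuracy it is easy for large $n$, so the constant-accuracy hardness of [BMEL25] needs higher-order data even for pure states. Stabilizer consistency becomes superpolynomial under ETH at every accuracy below one. It is not NP-hard unless NP has quasi-polynomial algorithms.

Our thresholds are sharp only up to constant factors, and $c$ is small because it inherits the gap of the PCP theorem. We do not know the optimal constant in Theorem 2(a). It is also open whether there is a range of accuracies in which purity constrains the data but learning is still efficient.

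## 2 Preliminaries

### 2.1 Fermionic Gaussian states

We recall standard facts [Bra05]. Write $u\wedge u'=uu'^T-u'u^T$ and $\langle X,Y\rangle=\operatorname{Tr}X^TY$. Every correlation matrix has a normal form
$$\Gamma=\sum_{j=1}^n\lambda_j\,u_j\wedge u_j',\qquad\lambda_j\in[-1,1],\tag{1}$$
where the vectors $u_j,u_j'$ form an orthonormal basis of $\mathbb R^{2n}$. We call mode $j$ *mixed* if $|\lambda_j|<1$. The vectors of the mixed modes span the *mixed subspace*. The *defect*
$$\delta(\Gamma)=\operatorname{Tr}(I-\Gamma\Gamma^T)=2\sum_j(1-\lambda_j^2)$$
vanishes exactly when $\Gamma$ is pure.

By Wick's theorem, the expectation value of an even product of distinct Majorana operators in a Gaussian state is, up to a phase, the Pfaffian of the corresponding principal submatrix. In particular, the total parity $\Pi$ has expectation value $\operatorname{Pf}\Gamma$, and
$$|\operatorname{Pf}\Gamma|=\prod_j|\lambda_j|\le e^{-\delta(\Gamma)/4}.\tag{2}$$

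Let $\omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and let $J=I_n\otimes\omega$ be the correlation matrix of the vacuum. The mean particle number is $n/2-\langle\Gamma,J\rangle/4$. We call $\Gamma$ *number conserving* if it commutes with $J$, as it does for every state of definite particle number. In that case one can take $u_j'=J^Tu_j$ in (1), and the mean particle number is $\sum_j(1-\lambda_j)/2$. The pure number-conserving matrices are those of Slater determinants.

### 2.2 The 3-SAT problem and hardness assumptions

In a 3SAT-5 formula, every clause contains exactly three distinct variables and every variable occurs in exactly five clauses. With $n_x$ variables there are $5n_x/3$ clauses.

**Lemma 1** (Feige [Fei98]). *There is a constant $\eta\in(0,1)$ for which it is NP-hard to distinguish satisfiable 3SAT-5 formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses.*

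ETH asserts that, for some $\kappa>0$, 3-SAT cannot be solved in time $O(2^{\kappa n_x})$. We use the following standard consequence of the sparsification lemma.

**Lemma 2** ([IPZ01]). *Under ETH, there is a constant $D$ such that 3-SAT, with at most three literals per clause and at most $D$ occurrences per variable, cannot be solved in time $2^{o(n_x)}$.*

### 2.3 Delocalized vectors

The next lemma is a classical extreme-point argument.

**Lemma 3.** *Let $W\subseteq\mathbb R^{2n}$ be a subspace of dimension $d\ge1$, and let $K$ be orthogonal. Then $W$ contains a unit vector $w$ with $\|w\|_\infty,\|K^Tw\|_\infty\le\sqrt{2/d}$.*

*Proof.* Take a vertex $x$ of the polytope $\{x\in W:\|x\|_\infty\le1,\ \|K^Tx\|_\infty\le1\}$. At least $d$ coordinates of $(x,K^Tx)$ have modulus one, so $2\|x\|_2^2\ge d$. Normalize $x$. ∎

## 3 Proof of the main results

### 3.1 Purification without ancillas

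We first reduce the number of mixed modes by moving inside the mixed subspace.

**Lemma 4.** *Let $\Gamma$ be a correlation matrix.*

1. *For every integer $r\ge1$ there is a correlation matrix $G$ with at most $r$ mixed modes and $\|G-\Gamma\|_{\max}\le4/\sqrt r$. If $\Gamma$ is number conserving, then so is $G$, with the same mean particle number.*
2. *If $|E|\le s$, there is a correlation matrix $G$ with at most $\sqrt s$ mixed modes that agrees with $\Gamma$ on $E$.*

*Proof.* For the first part, suppose at first that $\Gamma$ has at most $4r$ mixed modes, and put $\theta=2/\sqrt r$. Starting from $G=\Gamma$, we move through correlation matrices that satisfy
$$\|G-\Gamma\|_{\max}\le\theta,\qquad\langle G-\Gamma,\Gamma\rangle=\langle G-\Gamma,J\rangle=0.\tag{3}$$
Call a pair $a<b$ *frozen* if $|G_{ab}-\Gamma_{ab}|=\theta$. If $f$ pairs are frozen, then
$$2f\theta^2\le\|G-\Gamma\|_F^2=\|G\|_F^2-\|\Gamma\|_F^2\le2n-2(n-4r)=8r.$$
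Hence $f\le r^2$.

Suppose that $G$ has $m\ge r+1$ mixed modes, with mixed subspace $V$. The antisymmetric matrices supported on $V$ form a space of dimension $m(2m-1)\ge m^2$. In the number-conserving case $V$ is $J$-invariant, and we keep only the matrices commuting with $J$. These form a space of dimension $m^2$. Since $m^2>r^2+2$, in either case the space contains some $X\ne0$ that vanishes on all frozen pairs and is orthogonal to $\Gamma$ and $J$.

Replace $G$ by $G+tX$, where $t$ is the largest value for which this is a correlation matrix satisfying (3). Only the block on $V$ changes. At this value of $t$, either a new pair becomes frozen, or the block on $V$ reaches norm one and the number of mixed modes drops. Frozen pairs stay frozen, and the number of mixed modes never grows. After at most $r^2+4r$ steps, at most $r$ mixed modes remain.

For general $\Gamma$, apply this procedure with $4^jr$ in place of $r$, for decreasing $j$ down to $0$. The total change of an entry is at most $\sum_{j\ge0}2/\sqrt{4^jr}=4/\sqrt r$.

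For the second part, require only that $X$ be supported on $V$ and vanish on $E$. A nonzero $X$ exists while $m^2>s$, and each maximal step removes a mixed mode. ∎

We purify the remaining mixed modes using partners taken from the pure modes. The partners must be chosen so that no entry of the correlation matrix changes much.

**Lemma 5.** *Let $G$ be a correlation matrix with at most $r$ mixed modes. In the general case put $\nu=n$. In the number-conserving case, assume that the mean particle number $N$ is an integer and put $\nu=\min\{N,n-N\}$. Assume $1\le r\le\nu/8$, and make one of two choices:*

- *(A) $F=[2n]^2$ and $\theta=4r^{1/4}/\sqrt\nu$;*
- *(B) $F$ is a symmetric set of at most $2s$ ordered pairs, and $\theta=6\sqrt s/\nu$.*

*Then there is a pure $\Gamma'$ such that*
$$|\Gamma'_{ab}-G_{ab}|\le\frac{8r}\nu+2\theta+\frac4{\sqrt\nu}\qquad\text{for all }(a,b)\in F.\tag{4}$$
*In the number-conserving case, $\Gamma'$ belongs to an $N$-particle Slater determinant.*

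*Proof.* Write $G$ in the form (1), with mixed modes $j=1,\dots,m$. In the general case take all $\lambda_j\ge0$. In the number-conserving case take $u_j'=J^Tu_j$. Put $K=\sum_{j=1}^nu_j\wedge u_j'$, which equals $J$ in the second case. Let $W_\pm$ be the span of the modes with $\lambda_j=\pm1$. These spaces are $K$-invariant, and $G=\pm K$ on $W_\pm$.

Choose signs $\kappa_1,\dots,\kappa_m$ as follows. In the general case they are all $+1$. In the number-conserving case, $q=\sum_{j\le m}(1-\lambda_j)/2$ is an integer between $0$ and $m$. We take exactly $q$ of the signs to be $+1$, so that
$$\sum_{j\le m}(\kappa_j+\lambda_j)=0.\tag{5}$$
In this case $W_-$ contains $N-q$ modes and $W_+$ contains $n-m-N+q$ modes. In both cases, therefore, $\dim W_{\kappa_j}\ge2(\nu-r)$.

**The pure state.** We will choose $w_j\in W_{\kappa_j}$ such that the vectors $w_j$ and $w_j'=K^Tw_j$, for $j\le m$, are orthonormal. Put
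$$\mu_j=\sqrt{1-\lambda_j^2},\qquad X_j=\mu_j\big(u_jw_j'^T-u_j'w_j^T\big),\qquad B_j=X_1+\dots+X_j,$$
with $B_0=0$, and define
$$\Gamma'=G-\sum_{j\le m}(\kappa_j+\lambda_j)\,w_j\wedge w_j'+B_m-B_m^T.\tag{6}$$
On the span of $u_j,u_j',w_j,w_j'$, this matrix acts as
$$\begin{pmatrix}\lambda_j&\mu_j\\\mu_j&-\lambda_j\end{pmatrix}\otimes\omega,$$
which is orthogonal and commutes with $K$. On the complement of these spans it agrees with $G$, which is orthogonal there. Thus $\Gamma'$ is pure and commutes with $K$. In the number-conserving case, (5) shows that its particle number is $N$.

**Choice of the partners.** Before step $j$, call a column $b$ *closed* if $|(B_{j-1})_{ab}|\ge\theta$ for some $(a,b)\in F$. We show below, by induction, that at most $\nu/4$ columns are closed.

Consider the vectors $w\in W_{\kappa_j}$ that are orthogonal to all earlier $w_i,w_i'$ and satisfy $w(b)=(K^Tw)(b)=0$ for every closed $b$. They form a subspace of dimension at least
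$$2(\nu-r)-2r-\nu/2\ge\nu.$$
By Lemma 3, it contains a unit vector $w_j$ with $\|w_j\|_\infty,\|w_j'\|_\infty\le\sqrt{2/\nu}$. Orthonormality is preserved, because $K$ is antisymmetric and the span of the earlier vectors is $K$-invariant.

Let $p_j(a)=u_j(a)^2+u_j'(a)^2$, so that $\sum_ap_j(a)=2$ and $\sum_jp_j(a)\le1$. The Cauchy–Schwarz inequality and orthonormality give
$$(X_j)_{ab}^2\le\frac{4p_j(a)}\nu,\qquad\sum_b\big[(B_{j-1})_{ab}^2+(X_j)_{ab}^2\big]=\sum_{i\le j}\mu_i^2p_i(a)\le1.\tag{7}$$

**Counting closed columns.** Replacing $w_j$ by $-w_j$ changes the sign of $X_j$. We choose the sign that minimizes a potential $\Phi_j$.

For choice (A), let $\Phi_j=\sum_{a,b}(B_j)_{ab}^4$. Averaging over the two signs and using (7),
$$\Phi_j-\Phi_{j-1}\le\sum_{a,b}(X_j)_{ab}^2\big[6(B_{j-1})_{ab}^2+(X_j)_{ab}^2\big]\le\sum_a\frac{24p_j(a)}\nu=\frac{48}\nu.$$
So at most $48r/(\nu\theta^4)<\nu/4$ columns are closed after step $j$.

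For choice (B), let $\Phi_j=\sum_{(a,b)\in F}(B_j)_{ab}^2$. The same averaging gives
$$\Phi_j\le\sum_{(a,b)\in F}\sum_{i\le j}\frac{4p_i(a)}\nu\le\frac{8s}\nu.$$
So at most $8s/(\nu\theta^2)<\nu/4$ columns are closed. This completes the induction.

**The error.** A closed column never changes again, and by (7) one step changes an entry by at most $2/\sqrt\nu$. Hence $|(B_m)_{ab}|\le\theta+2/\sqrt\nu$ on $F$. Each entry of $w_j\wedge w_j'$ has modulus at most $4/\nu$, and $|\kappa_j+\lambda_j|\le2$. Inserting these bounds in (6) gives (4). ∎

*Proof of Theorem 2.* For (a) put $\nu=n$, and treat (a) and (b) together. If $\nu<512$, the claimed bound exceeds $2$ and is trivial. Otherwise let $r=\lfloor\nu^{2/3}\rfloor\le\nu/8$. Lemma 4(1), followed by Lemma 5(A), gives an error of at most
$$\frac4{\sqrt r}+\frac{8r}\nu+\frac{8r^{1/4}}{\sqrt\nu}+\frac4{\sqrt\nu}\le(5+8+8+2)\,\nu^{-1/3}=23\,\nu^{-1/3}.$$

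Part (c) is trivial if $\sqrt s>n/8$. Otherwise apply Lemma 4(2), and then Lemma 5(B) with $r=\lfloor\sqrt s\rfloor$ and $F$ the symmetrization of $E$. Since $s\ge n$, the error on $E$ is at most $(8+12+4)\sqrt s/n=24\sqrt s/n$.

**Optimality.** Let $k=\lceil n^{2/3}\rceil$. Take $k$ maximally mixed modes and $n-k$ empty modes, so that $\Gamma=0_{2k}\oplus(I_{n-k}\otimes\omega)$. Suppose that a pure $\Gamma'$ is within $\varepsilon=\frac14n^{-1/3}$ of $\Gamma$.

The first $2k$ rows of $\Gamma'$ have total squared norm $2k$. The first $2k$ columns contribute at most $4k^2\varepsilon^2$ to it. Every other column is a unit vector with an entry of modulus at least $1-\varepsilon$ outside these rows, so it contributes at most $2\varepsilon$. Therefore
$$2k\le4k^2\varepsilon^2+4n\varepsilon\le k/2+k,$$
a contradiction.

**Running time.** Both lemmas take polynomially many steps. Each step involves at most a normal form, a linear system or linear program, and a line search. To work with finitely many bits, fix $\zeta=n^{-p}$ for a large constant $p$.

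After each step of Lemma 4, replace $G$ by a matrix within $O(\zeta)$ that has an exact rational normal form of polynomial bit length. In doing so, round to $\pm1$ every $\lambda_j$ within $O(\zeta)$ of $\pm1$. The Cayley transform supplies the required rational orthogonal or unitary matrices. Freeze a pair permanently once its deviation is within $\zeta$ of $\theta$. In Lemma 5, round each $w_j$ to precision $\zeta$ inside $W_{\kappa_j}$, keep closed columns closed, and round the final matrix to a pure one through its normal form.

The linear systems are then rational and are solved exactly, so the dimension counts remain valid. Each rounding changes the quantities tracked above by $\mathrm{poly}(n)\zeta$. These changes only add up, because every step is computed afresh from the rounded data. For large $p$, the bound $f\le r^2$, the nearest integer to $q$, and the final particle number are unaffected. The slack below the constant $25$ absorbs the remaining error. ∎

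*Proof of Theorem 1(2).* Minimize $\max_E|\Gamma_{ab}-t_{ab}|$ over correlation matrices. This convex program has value zero, and the ellipsoid method finds a solution with error at most $\tau_\alpha(n)/2$. Apply Theorem 2(a) if $\alpha\ge4/3$, and Theorem 2(c) with $s=2n^\alpha$ otherwise. The total error is at most $(25\sqrt2+\frac12)\tau_\alpha(n)<36\,\tau_\alpha(n)$. ∎

### 3.2 NP-hardness of Pure Gaussian Consistency (2-body correlators)

*Proof of Theorem 1(1).* Take a formula as in Lemma 1. If variable $i$ occurs in clause $C$, put $\sigma_{iC}=1$ for a positive literal and $\sigma_{iC}=-1$ for a negative one.

We build a partial matrix $A$ with one row for each variable and each clause. Its unknown entries are called $x_i$, $y_{iC}$ and $z_C$, and each occupies a single position. The columns are listed below. All entries not listed are zero.

| One column for each | Entries |
|---|---|
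| variable $i$ | $x_i$ in row $i$, and $\sigma_{iC}$ in every row $C\ni i$ |
| occurrence $i\in C$ | $1$ in row $i$, and $y_{iC}$ in row $C$ |
| occurrence $i\in C$ | $1$ in row $i$, and $-1$ in row $C$ |
| variable $i$ and pair $C<C'$ of clauses containing it | $\sigma_{iC}$ in row $C$, and $-\sigma_{iC'}$ in row $C'$ |
| variable $i$ | $5$ in row $i$ |
| clause $C$ | $3$ in row $C$ |
| clause $C$ | $z_C$ in row $C$ |

There are $R=8n_x/3$ rows and $76n_x/3$ columns, so $k=28n_x$ rows and columns in total. For any values of the unknowns,
$$
\begin{aligned}
(AA^T)_{ii}&=35+x_i^2,\\
(AA^T)_{iC}&=\sigma_{iC}x_i+y_{iC}-1\qquad(i\in C),\\
(AA^T)_{CC}&=27+\sum_{i\in C}y_{iC}^2+z_C^2.
\end{aligned}\tag{8}
$$
All other inner products of rows vanish. In particular, the fourth family of columns cancels the overlaps between clause rows created by the first. Put $M=A/6$.

Let $\alpha'=\min\{\alpha,4/3\}$ and $n=\lceil k^{2/\alpha'}\rceil$. Then $\tau=\tau_\alpha(n)=n^{\alpha'/2-1}$ satisfies
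$$k^2\le n^{\alpha'},\qquad n\tau\le2k,\qquad k\tau^2\le1.\tag{9}$$
Identify the first $k$ modes with the rows and columns of $M$, and call the other modes *spectators*. The training set prescribes the following entries, up to antisymmetry.

- For every row $g$ and column $h$, it prescribes $\Gamma_{2g-1,2h}=M_{gh}$, unless this entry of $M$ is unknown.
- For every row $g$ and every $b\in[2k]\setminus\{2g-1\}$ that is not of the form $2h$ for a column $h$, it prescribes $\Gamma_{2g-1,b}=0$.
- For every spectator $l$, it prescribes $\Gamma_{2l-1,2l}=1$.

There are at most $2kR+n\le k^2+n\le2n^\alpha$ data points. Section 3.4 shows that they always come from a mixed Gaussian state.

**Completeness.** Given a satisfying assignment, let $x_i=1$ for true variables and $x_i=-1$ for false ones. Put $y_{iC}=1-\sigma_{iC}x_i$, which is $0$ for a true literal and $2$ for a false one. Every clause has $\sum_{i\in C}y_{iC}^2\le8$, so we can choose $z_C$ with $\sum_{i\in C}y_{iC}^2+z_C^2=9$. By (8), $MM^T=I$. The symmetric matrix
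$$H=\begin{pmatrix}0&M\\M^T&I-M^TM\end{pmatrix}\oplus I_{n-k}$$
then satisfies $H^2=I$ and $\operatorname{Tr}H=n-2R$. Thus $H\otimes\omega$ is the correlation matrix of an $R$-particle Slater determinant, and it fits the data exactly.

**Soundness.** Put $\xi=10^{-3}$ and $c=\xi^2\eta/840$. Suppose that every assignment violates at least a fraction $\eta$ of the clauses. We prove that every correlation matrix $\Gamma$ that fits the data to accuracy $\varepsilon\le c\tau$ has
$$\delta(\Gamma)\ge ck.\tag{10}$$
In particular, no such $\Gamma$ is pure.

For each row $g$ of $M$, let $v_g$ be row $2g-1$ of $\Gamma$. Obtain $\tilde v_g$ from $v_g$ by resetting the prescribed entries to their exact values and the spectator entries to zero. Up to zero padding, the vectors $\tilde v_g$ are the rows of $M$ for some real values of the unknowns. Fix these values, and declare variable $i$ true if $x_i>0$.

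Each spectator column of $\Gamma$ has norm at most one and has an entry of modulus at least $1-\varepsilon$ in a spectator row. Its remaining entries have squared norm at most $2\varepsilon$. Hence
$$\sum_g\|v_g-\tilde v_g\|^2\le k^2\varepsilon^2+4n\varepsilon\le9ck,\tag{11}$$
where the last step uses (9).

Let $d_g=1-\|v_g\|^2$. Since $I-\Gamma\Gamma^T$ is positive semidefinite,
$$d_g\geq0,\qquad\sum_gd_g\le\delta(\Gamma),\qquad\big|\langle v_g,v_{g'}\rangle-I_{gg'}\big|\le\sqrt{d_gd_{g'}}.$$
Call $g$ *good* if $\|v_g-\tilde v_g\|^2+d_g\le\xi^2$, and *bad* otherwise. For good $g$ and $g'$,
$$\big|(AA^T)_{gg'}-36I_{gg'}\big|=36\big|\langle\tilde v_g,\tilde v_{g'}\rangle-I_{gg'}\big|\le36(2\xi+2\xi^2)<0.1.$$

Suppose that a clause $C$ is violated, and that its row and the rows of its three variables are all good. For each $i\in C$, the first line of (8) gives $\sigma_{iC}x_i\le-0.9$. The second line then gives $y_{iC}\ge1.8$. The third gives $(AA^T)_{CC}\ge27+3(1.8)^2=36.72$, a contradiction.

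So every violated clause involves a bad row. A row is involved in at most five clauses, and at least $5\eta n_x/3$ clauses are violated. There are therefore at least $\eta n_x/3=\eta k/84$ bad rows. With (11), this gives
$$9ck+\delta(\Gamma)\ge\xi^2\eta k/84=10ck,$$
which is (10). ∎

### 3.3 Two-point functions and the total parity

*Proof of Corollary 1.* Use the reduction of Section 3.2 with $\alpha=2$, and add the datum $\langle\Pi\rangle=1$. Section 3.4 shows that the data remain physical.

In the YES case, the Slater determinant has $R=8n_x/3$ particles. This number is even, so the state also matches the parity. In the NO case, (2) and (10) show that any Gaussian state fitting the two-point data has parity at most $e^{-ck/4}$. Since $k\ge84$, this is less than $1-c$, so the state misses the new datum.

For the algorithm, first find a pure $\Gamma'$ that fits the two-point data to accuracy $26\,n^{-1/3}$, as in the proof of Theorem 1(2). By Lemma 3 there is a unit vector $w$ such that $w$ and $w'=\Gamma'^Tw$ have entries of modulus at most $n^{-1/2}$. Let $t\in[-1,1]$ be the prescribed parity, and put
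$$\Gamma''=\Gamma'-(1-t\operatorname{Pf}\Gamma')\,w\wedge w'.$$
This multiplies one coefficient in a normal form of $\Gamma'$ by $t\operatorname{Pf}\Gamma'$. So $\Gamma''$ is a correlation matrix with $\operatorname{Pf}\Gamma''=t$, and $\|\Gamma''-\Gamma'\|_{\max}\le4/n$. ∎

### 3.4 Physicality of the data

We check that the data above come from a quantum state whether or not the formula is satisfiable. Set $x_i=0$, $y_{iC}=1$ and $z_C=0$, and call the resulting matrix $M_0$. By (8), $M_0M_0^T$ is diagonal with entries $35/36$ and $30/36$. Hence
$$H_0=\begin{pmatrix}0&M_0\\M_0^T&0\end{pmatrix}\oplus I_{n-k}$$
has norm at most one. The Gaussian state $\rho_0$ with correlation matrix $H_0\otimes\omega$ fits all the two-point data exactly.

For Corollary 1, note that the kernel of $H_0$ has dimension at least $k-2R\ge2$. Thus $H_0\otimes\omega$ has rank at most $2n-4$. By Wick's theorem, $\operatorname{Tr}(\Pi\rho_0)=0$ and $\operatorname{Tr}(\Pi\gamma_a\gamma_b\rho_0)=0$ for all $a\ne b$. Since $\Pi$ commutes with $\rho_0$, the operator $(I+\Pi)\rho_0$ is a state. It has parity one and the same two-point functions as $\rho_0$.

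### 3.5 Pure stabilizer states

Label Pauli operators, up to phase, by vectors $(x|z)\in\mathbb F_2^n\times\mathbb F_2^n$ with the usual symplectic form. The stabilizer group of a pure stabilizer state defines a Lagrangian subspace, and every Lagrangian subspace arises in this way. A Pauli operator has expectation value zero exactly when its label lies outside that subspace.

*Proof of Theorem 3.* **Upper bound.** Multiply each Pauli operator of value $\pm1$ by its value, and consider the group that these operators generate. Reject if it is nonabelian or contains $-I$. Otherwise let $L$ be its space of labels, and reject if an operator of value zero has its label in $L$. Zero-valued operators with labels outside $L^\perp$ impose no further condition.

The remaining zero-valued operators give at most $s$ nonzero points in the symplectic space $L^\perp/L$, of dimension $2d$ say. A consistent pure state exists exactly when some Lagrangian subspace of this quotient avoids all these points.

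If $2^d<s$, try all $2^{2d^2}=s^{O(\log s)}$ lists of $d$ vectors. If $2^d\ge s$, identify the quotient with $\mathbb F_{2^d}^2$, equipped with the form $\operatorname{tr}(xz'+x'z)$. The $2^d+1$ lines through the origin over $\mathbb F_{2^d}$ are Lagrangian and meet pairwise only in zero. Among any $s+1$ of them, one avoids all the points, and it can be found in polynomial time.

**Lower bound.** Take a formula as in Lemma 2. We may assume that no clause repeats a variable. We first arrange its occurrences in a square grid.

Greedily colour the variables with $2D+1$ colours so that variables sharing a clause have different colours. Split the colour classes into $O(\sqrt{n_x})$ *groups* of size at most $\lceil\sqrt{n_x}\rceil$. Say that two clauses conflict if they contain variables from a common group. A clause has at most $3D\lceil\sqrt{n_x}\rceil$ conflicts, so the clauses can be split greedily into $O(\sqrt{n_x})$ conflict-free *classes*.

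Pad the numbers of groups and classes to a common value $d=O(\sqrt{n_x})$. For each group $g$ and class $h$, there is at most one occurrence of a variable of $g$ in a clause of $h$. Assign that occurrence to cell $(g,h)$ of a matrix $Y\in\mathbb F_2^{d\times d}$.

Call a value of row $g$ *admissible* if cells belonging to the same variable agree. Call a value of column $h$ *admissible* if every clause of class $h$ is satisfied by the bits in its cells. The formula is satisfiable if and only if some $Y$ has only admissible rows and columns.

On $2d$ qubits, prescribe the value zero for the following labels:

- $(0|z)$ for every $z\ne0$;
- $(e_g|z)$, for $g\le d$, whenever the last $d$ bits of $z$ are inadmissible for row $g$;
- $(e_{d+h}|z)$, for $h\le d$, whenever the first $d$ bits of $z$ are inadmissible for column $h$.

A Lagrangian subspace avoids the first family exactly when it has the form $\{(x|\Lambda x)\}$ for a symmetric matrix $\Lambda\in\mathbb F_2^{2d\times2d}$. Let $Y$ be the upper right $d\times d$ block of $\Lambda$, which can be arbitrary. The last $d$ bits of $\Lambda e_g$ form row $g$ of $Y$. The first $d$ bits of $\Lambda e_{d+h}$ form column $h$. Hence a consistent pure stabilizer state exists if and only if the formula is satisfiable.

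There are $s_0\le(2d+1)4^d$ data points, and the maximally mixed state fits them all. Append $s_0$ further qubits, each with the datum $\langle Z\rangle=1$. This does not change the answer. The data now come from a mixed stabilizer state and satisfy $s\le2n$, with $n=2^{O(d)}$. An algorithm running in time $n^{o(\log n)}$ would decide the formula in time $2^{o(d^2)}=2^{o(n_x)}$, contradicting Lemma 2. ∎
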